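\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}

\begin{document}

\begin{center}
\textbf{\large Local Maxima of Sums of Sigmoids over Planes of Any Codimension:\\ Average and Worst Case}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract} Stability analysis of recurrent neural networks leads to the maximization of $f(x)=\sum_{j=1}^n c_j\phi(x_j)$, $c_j\ne0$, over planes and polytopes. Barabanov and Singh gave conditions on $\phi$ under which $f$ has at most one local maximum over a hyperplane. We ask what remains of this bound in codimension $k$, for any odd bounded $C^2$ function $\phi$ with $\phi'>0$ and $x\phi''(x)<0$ for $x\neq0$. It remains true on average: the number of local maxima lying in a given coordinate box, averaged uniformly over the parallel planes that meet the box, is at most one. The same holds for polytopes bounded by pairs of parallel hyperplanes. For individual planes there is no bound in terms of $k$ once $k\ge2$: every such $f$ has $\lfloor (n-1)/(k-1)\rfloor^{k-1}$ local maxima, in different orthants, over some plane. For $\tanh$ and $\arctan$ and fixed $k$, the order $n^{k-1}$ is the largest possible for the number of orthants containing a local maximum whose coordinates stay a fixed distance from zero.

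\section{Introduction and Problem Setting}

We count the points of local maximum of the function
\begin{equation}\label{f}
f(x)=\sum_{j=1}^n c_j\phi(x_j),\qquad c_j\neq0,
\end{equation}
over affine subspaces of $\R^n$, which we call planes. Here $\phi$ is a sigmoid such as $\tanh$. The function \eqref{f} comes from the Recurrent Neural Network
\begin{equation}\label{rnn}
y_{t+1}=W\phi(y_t),
\end{equation}
in which $\phi$ acts on each coordinate. The method of reduction of dissipativity domain \cite{BP,BS} proves stability of \eqref{rnn} by trapping the trajectories in a shrinking sequence of polytopes. To update the inequality with normal $l$, one maximizes $\langle l,W\phi(x)\rangle$ over the current polytope. A local maximum in the relative interior of a face is a local maximum over the plane spanned by that face. Thus planes of every codimension occur, and they are translated whenever the inequalities are updated.

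Barabanov and Singh \cite{BS} proved that $f$ has at most one local maximum over any hyperplane, under five conditions on $\phi$ which hold for $\tanh$ and $\arctan$. They proposed planes of lower dimension as the next case. According to its abstract, the sequel \cite{CDC} gives sufficient conditions for the existence of a local maximum over such planes, and shows that the number of local maxima may exceed the codimension. This leaves open whether the codimension controls that number at all. The translation of the planes also suggests a second question, which to our knowledge has not been asked.

\medskip
\noindent\underline{Problem Setting}: Let $A$ be a $k\times n$ matrix of rank $k\ge1$, and let $P_b=\{x:Ax=b\}$. Is the number of points of local maximum of $f$ over $P_b$ bounded in terms of $k$? How large is this number on average over $b$?
\medskip

We answer both questions using only the first of the five conditions of \cite{BS}, which is Assumption~1 below. Count the local maxima that lie in a given coordinate box, and average uniformly over those $b$ for which $P_b$ meets the box. The result is at most \emph{one}, whatever $n$, $k$, $A$ and the weights may be. On the other hand, every function \eqref{f} has at least $n-1$ local maxima over some plane of codimension two, and at least $\lfloor (n-1)/(k-1)\rfloor^{k-1}$ over some plane of codimension $k\ge 2$.

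Two refinements need further assumptions, which hold for $\tanh$ and $\arctan$. The exponent $k-1$ is exact when one counts the orthants containing a local maximum whose coordinates are bounded away from zero. Also, for suitable weights, a single orthant can contain $n-3$ local maxima over a plane of codimension two, all arbitrarily close to the equilibrium $0$ of \eqref{rnn}.

Several of our tools have precedents. The principle that $k$ constraints allow at most $k$ coordinates in the nonconcave region is standard in separable optimization; see \cite{UB} for its global form and \cite{BS} for the local form with $k=1$. We parametrize critical points by their multipliers as in \cite{BS}. Counting solutions on average by integrating a Jacobian is the Kac--Rice method, and it has been combined with the Cauchy--Binet formula for random fewnomials \cite{BET}. Auer, Herbster and Warmuth \cite{AHW} produced many local minima of the square loss of a single neuron by separating scales and taking products, and Section~6 uses both ideas. Lezeau and Lotz \cite{LL} use the volume of a zonotope, through Bernstein's theorem, to bound Gauss map degrees for sums of logistic sigmoids. Their bounds concern fixed dimension and rational inner weights, whereas we fix the codimension and allow real coefficients.

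Section 2 derives a determinant inequality from the second order condition. Section 3 lists the assumptions on $\phi$, and Section 4 describes the critical points. Section 5 treats the average, and Sections 6 and 7 treat the worst case. The results are collected in Section 8 and applied to standard transfer functions in Section 9.

\section{Identifying the Points of Local Maxima}

Let $\phi\in C^2$. Denote the columns of $A$ by $a_1,\dots,a_n$, and the submatrix with columns in $T$ by $A_T$. A point $x\in P_b$ is critical for $f$ over $P_b$ if
\begin{equation}\label{crit}
c_j\phi'(x_j)=a_j^\top\lambda,\qquad j=1,\dots,n,
\end{equation}
for some multiplier $\lambda\in\R^k$, which is then unique. The Hessian of $f$ is $D=\diag(d_j)$, where $d_j=c_j\phi''(x_j)$. A local maximum is a critical point and satisfies
\begin{equation}\label{second}
v^\top Dv\le0\quad\text{for all } v\in\ker A.
\end{equation}
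If a critical point satisfies \eqref{second} strictly for $v\ne0$, it is a strict local maximum, and we call it \emph{nondegenerate}. Put $S=\{j:d_j>0\}$. When no $d_j$ vanishes, put
\[
H=\sum_{j=1}^n\frac{a_ja_j^\top}{d_j}.
\]

\begin{lem}\label{hess}
\begin{enumerate}[\rm(i)]
\item If \eqref{second} holds, the columns of $A_S$ are independent. In particular $|S|\le k$.
\item If \eqref{second} holds and no $d_j$ vanishes, then
\begin{equation}\label{det}
|\det H|\le\sum_{T\supseteq S,\ |T|=k}\frac{(\det A_T)^2}{\prod_{j\in T}|d_j|}.
\end{equation}
\item Suppose that no $d_j$ vanishes, $|S|=k$, and $A_S$ is invertible. Then $D$ is negative semidefinite (definite) on $\ker A$ if and only if $H$ is positive semidefinite (definite).
\end{enumerate}
\end{lem}

\begin{proof}
A nonzero vector of $\ker A$ supported in $S$ would violate \eqref{second}. This proves (i).

For (ii) and (iii), list the indices of $S$ first and put $s=|S|$. Let $U$ have columns $a_j/\sqrt{|d_j|}$, and substitute $z_j=\sqrt{|d_j|}\,v_j$. Writing $z=(z',z'')\in\R^s\times\R^{n-s}$, we have
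\[
Av=Uz,\qquad v^\top Dv=\|z'\|^2-\|z''\|^2,\qquad H=U\diag(I_s,-I_{n-s})U^\top .
\]
Multiplication of $A$ on the left by an invertible matrix preserves $\ker A$ and the signature of $H$, and multiplies both sides of \eqref{det} by the same positive number. The first $s$ columns of $U$ are independent, so we may assume that
\[
U=\begin{pmatrix}I_s&E\\0&F\end{pmatrix},\qquad FF^\top=I_{k-s},\qquad EF^\top=0.
\]
The last two relations are obtained by orthonormalizing the lower rows and then subtracting combinations of them from the upper rows. Empty blocks are allowed. Now
\[
H=\diag(I_s-EE^\top,\,-I_{k-s}),
\]
and the form $v^\top Dv$ on $\ker A$ becomes $\|Ez''\|^2-\|z''\|^2$ on $\ker F$. Since $E$ vanishes on $(\ker F)^\perp$, this form is negative semidefinite if and only if $\|E\|\le1$, and negative definite if and only if $\|E\|<1$. For $s=k$ this gives (iii).

Under \eqref{second} the eigenvalues of $I_s-EE^\top$ lie in $[0,1]$, so $|\det H|\le1$. The right side of \eqref{det} is the sum of the squares of the maximal minors of $F$. By the Cauchy--Binet formula it equals $\det FF^\top=1$. This proves (ii).
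\end{proof}

The Cauchy--Binet expansion of $\det H$ runs over all sets $T$ of size $k$. The point of \eqref{det} is that, at a local maximum, only the sets containing $S$ are needed.

\section{Assumptions about the Transfer Function}

\noindent\textit{Assumption 1}: $\phi\in C^2(\R)$ is odd and bounded, $\phi'>0$, and $x\phi''(x)<0$ for $x\ne0$.

\medskip
This assumption is in force from now on. The derivative $\phi'$ is even and decreases to $0$ on $[0,\infty)$. Let $\psi:(0,\phi'(0)]\to[0,\infty)$ be its inverse there. It is decreasing, and it is $C^1$ on $(0,\phi'(0))$. Since $x\phi'(x)\le2(\phi(x)-\phi(x/2))\to0$ as $x\to\infty$, we have
\begin{equation}\label{psi}
\psi(y)\to\infty\quad\text{and}\quad y\psi(y)\to0\qquad\text{as } y\to0^+.
\end{equation}
Each of the next two assumptions is used in one proposition only.

\medskip
\noindent\textit{Assumption 2}: For some $\gamma\in(0,2)$ the function $\kappa(x)=|\phi''(x)|/\phi'(x)^\gamma$ is bounded, and $\liminf_{x\to\infty}\kappa(x)>0$. For $\delta>0$ we then put
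\[
\theta(\delta)=\frac{\inf_{|x|\ge\delta}\kappa(x)}{\sup_{x}\kappa(x)}\in(0,1].
\]

\noindent\textit{Assumption 3}: $\phi$ is real analytic and $\phi'''(0)\ne0$.

\section{Location of the Critical Points}

Changing the signs of both $c_j$ and $x_j$ does not change $f$, and such reflections preserve the classes of planes, coordinate boxes and orthants. So in Sections 4--6 we take all $c_j>0$ without loss of generality. Then $S=\{j:x_j<0\}$. Orthants are always open.

Consider the open convex set
\[
\Lambda=\{\lambda\in\R^k:0<a_j^\top\lambda<c_j\phi'(0)\text{ for all }j\}.
\]
For $\lambda\in\Lambda$ and $S\subseteq\{1,\dots,n\}$ define
\[
x^S_j(\lambda)=\begin{cases}-\psi(a_j^\top\lambda/c_j),&j\in S,\\ \phantom{-}\psi(a_j^\top\lambda/c_j),&j\notin S,\end{cases}
\qquad g_S(\lambda)=Ax^S(\lambda).
\]
By \eqref{crit}, the map $x^S$ is a bijection from the solutions of $g_S(\lambda)=b$ onto the critical points over $P_b$ in the orthant whose negative coordinates are those of $S$. Differentiation of \eqref{crit} gives
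\begin{equation}\label{jac}
\nabla x^S_j(\lambda)=a_j/d_j,\qquad g_S'(\lambda)=H,
\end{equation}
where $d_j$ and $H$ are evaluated at $x^S(\lambda)$.

\begin{lem}\label{null}
For almost every $b$, no critical point over $P_b$ has a zero coordinate, and no multiplier of such a point has a zero coordinate.
\end{lem}

\begin{proof}
Fix the sign vector $\sigma\in\{-1,0,1\}^n$ of $x$ and the set $Z$ of zero coordinates of $\lambda$. Suppose that some $\sigma_j=0$ or that $Z\ne\emptyset$. The equations $a_j^\top\lambda=c_j\phi'(0)$ for $\sigma_j=0$ and $\lambda_r=0$ for $r\in Z$ define the empty set or a plane of dimension less than $k$. The multiplier lies in the relatively open part of this plane where $0<a_j^\top\lambda<c_j\phi'(0)$ for $\sigma_j\neq0$. There
\[
b=\sum_{\sigma_j\ne0}\sigma_j\psi(a_j^\top\lambda/c_j)\,a_j
\]
is a $C^1$ function of $\lambda$, so its values form a null set in $\R^k$. There are finitely many pairs $(\sigma,Z)$.
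\end{proof}

\section{Average Number of Points of Local Maxima}

A \emph{box} is a product $B=B_1\times\dots\times B_n$ of compact intervals of positive lengths $|B_j|$. The plane $P_b$ meets $B$ exactly when $b$ belongs to the zonotope $AB$. We use two classical facts. The first is the volume formula \cite{Sh}
\begin{equation}\label{zon}
\vol(AB)=\sum_{|T|=k}|\det A_T|\prod_{j\in T}|B_j|.
\end{equation}
The second is the area formula \cite[Section 3.3]{EG}. If $g$ is a $C^1$ map from an open subset of $\R^k$ to $\R^k$, and $V$ is a Borel subset of its domain, then
\begin{equation}\label{area}
\int_{\R^k}\#\{\lambda\in V:g(\lambda)=b\}\,db=\int_V|\det g'(\lambda)|\,d\lambda .
\end{equation}

\subsection{Parallel Planes}

\begin{prop}\label{avg}
Let $B$ be a box, and let $N(b)$ be the number of points of local maximum of $f$ over $P_b$ that lie in $B$. Then
\[
\frac1{\vol(AB)}\int_{AB}N(b)\,db\le1 .
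\]
\end{prop}

The box is not an additional constraint. It selects the maxima that are counted and the planes that are averaged, and a plane with no maximum in $B$ contributes zero.

\begin{proof}
Let $M$ be the set of points $x$ that are local maxima over their own plane $P_{Ax}$. It is the union, over positive integers $q$, of the closed sets
\[
\{x:f(x+v)\le f(x)\text{ for all }v\in\ker A\text{ with }\|v\|\le1/q\}.
\]
Hence $\Lambda_S=\{\lambda\in\Lambda:x^S(\lambda)\in M\cap B\}$ is a Borel set. By Lemma \ref{null}, \eqref{area} and \eqref{jac},
\[
\int N(b)\,db=\sum_S\int_{\Lambda_S}|\det H|\,d\lambda .
\]
Apply \eqref{det} and exchange the two sums:
\begin{equation}\label{swap}
\int N(b)\,db\le\sum_{|T|=k}|\det A_T|\sum_{S\subseteq T}\int_{\Lambda_S}\frac{|\det A_T|}{\prod_{j\in T}|d_j|}\,d\lambda .
\end{equation}

Fix $T$ with $\det A_T\ne0$. By \eqref{jac}, the integrand is the absolute value of the Jacobian determinant of the map $\lambda\mapsto(x^S_j(\lambda))_{j\in T}$. This map is injective, since the equations \eqref{crit} with $j\in T$ determine $\lambda$. So the integral equals the volume of the image of $\Lambda_S$. That image lies in $\prod_{j\in T}B_j$, and in the orthant of $\R^T$ whose negative coordinates are those of $S$. Different subsets $S$ of $T$ give disjoint orthants. The inner sum in \eqref{swap} is therefore at most $\prod_{j\in T}|B_j|$, and \eqref{zon} completes the proof.
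\end{proof}

\begin{rem}\label{sharp}
Equality occurs for all $n$ and $k$. Take $c_j=1$ and $B=[0,1]^n$, and let the rows of $A$ be the indicator vectors of a partition of $\{1,\dots,n\}$ into $k$ groups. For $b$ in the interior of $AB$, the point of $P_b$ whose coordinates are equal within each group is a nondegenerate local maximum in $B$.
\end{rem}

\begin{rem}
The condition on the sign of $\phi''$ cannot be dropped. Suppose instead that $\phi'$ takes the same value at two points of $(-r,r)$ where $\phi''<0$. Near this value $\phi'$ has two decreasing inverse branches, with disjoint ranges in $(-r,r)$ of length at least some $\varepsilon>0$. Take $c_j=1$ and the hyperplanes $\sum x_j=b$. A choice of one branch for each coordinate gives a curve of local maxima, along which $b$ covers an interval of length at least $\varepsilon n$. For $B=[-r,r]^n$ the average is then at least $2^n\varepsilon/(2r)$.
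\end{rem}

\subsection{Polytopes}

Let $L$ be any $m\times n$ matrix, let $Q=\prod_{i=1}^m[0,\rho_i]$ with $\rho_i>0$, and put
\[
\Omega_b=\{x:b_i-\rho_i\le(Lx)_i\le b_i,\ i=1,\dots,m\}.
\]
This is a polytope when $L$ has rank $n$. It meets a box $B$ exactly when $b\in LB+Q$. The bound one holds for the maxima on all of its faces taken together.

\begin{cor}\label{poly}
Let $N(b)$ be the number of points of local maximum of $f$ over $\Omega_b$ that lie in a box $B$. Then $\int_{\R^m}N(b)\,db\le\vol(LB+Q)$.
\end{cor}

\begin{proof}
The functions integrated here count points in fibres of Borel sets, so they are Lebesgue measurable. Let $x$ be a local maximum over $\Omega_b$, and let $J$ be the set of constraints active at $x$. It is nonempty because $\nabla f\ne0$. Denote by $L_J$ the submatrix with rows in $J$. For some $e\in\prod_{i\in J}\{0,\rho_i\}$, the point $x$ is a local maximum over the plane $L_Jx=b_J-e$.

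If the rows of $L_J$ are dependent, this system is solvable only for a null set of $b$. Discard these null sets and those supplied by Lemma \ref{null}. Then the rows of $L_J$ are independent, and $\nabla f(x)=L_J^\top\lambda$ with all $\lambda_i\ne0$. Moving into $\Omega_b$ off one active constraint, while keeping the others active, shows that $\lambda_i>0$ if $e_i=0$ and $\lambda_i<0$ if $e_i=\rho_i$.

Let $M_{J,e}$ be the set of $x\in B$ that are local maxima over $\{y:L_Jy=L_Jx\}$ and whose multipliers have these signs. For almost every $b$,
\[
N(b)\le\sum_{J,e}\#\{x\in M_{J,e}:L_Jx=b_J-e,\ \ 0\le b_i-(Lx)_i\le\rho_i\text{ for }i\notin J\},
\]
where $J$ runs over the nonempty sets of independent rows. Integrate each term first over the $b_i$ with $i\notin J$, and then over $b_J-e$. For fixed $J$ the sets $M_{J,e}$ are disjoint, so Proposition \ref{avg} gives
\[
\int N(b)\,db\le\sum_J\vol(L_JB)\prod_{i\notin J}\rho_i .
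\]
Expand each $\vol(L_JB)$ by \eqref{zon}. The resulting terms are distinct terms of formula \eqref{zon} for the matrix $(L\ \ I_m)$ and the box $B\times Q$. Their sum is at most $\vol(LB+Q)$.
\end{proof}

\section{Points of Local Maxima in Different Orthants}

We now turn to individual planes. We first construct many local maxima, and then bound the number of orthants that such maxima can occupy.

\subsection{Lower Bound}

\begin{prop}\label{lower}
Let $2\le k\le n$ and $\delta>0$, and let the weights $c_j\neq 0$ be arbitrary. There is a plane of codimension $k$ over which $f$ has at least $\lfloor(n-1)/(k-1)\rfloor^{k-1}$ nondegenerate local maxima, lying in different orthants and satisfying $|x_j|\ge\delta$ for all $j$.
\end{prop}

\begin{proof}
Split $\{1,\dots,n-1\}$ into groups $I_1,\dots,I_{k-1}$, each of size at least $\lfloor(n-1)/(k-1)\rfloor$. The plane will be
\[
\sum_{j\in I_r}l_jx_j=b_r\quad(r=1,\dots,k-1),\qquad x_n+\sum_{j<n}l_jt_jx_j=b_k,
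\]
with positive numbers $l_j,t_j$. Write $\lambda=(\beta_1,\dots,\beta_{k-1},\alpha)$. Then $a_n^\top\lambda=\alpha$, and $a_j^\top\lambda=l_j(\beta_r+t_j\alpha)$ for $j\in I_r$. In terms of the decreasing functions $\chi_j(y)=l_j\psi(l_jy/c_j)$ we have
\[
l_j\,|x^S_j(\lambda)|=\chi_j(\beta_r+t_j\alpha),\qquad j\in I_r .
\]

\underline{Step 1}: Choice of the coefficients. Put $\alpha_-=c_n\phi'(\delta+3)$, $\alpha_+=c_n\phi'(\delta)$ and $t_0=1$. For $j=1,\dots,n-1$ in turn, first choose $l_j>0$ so small that
\begin{equation}\label{l}
l_j(1+\alpha_+)\le c_j\phi'(\delta),\qquad \chi_j(t_{j-1})\le 1/n,
\end{equation}
and then choose $t_j\in(0,t_{j-1})$ so small that
\begin{equation}\label{t}
t_j\chi_j(t_j\alpha_-)\le 1/n,\qquad \chi_j\big(t_j(1+\alpha_+)\big)\ge3+\sum_{i<j}\chi_i(t_i\alpha_-).
\end{equation}
Both choices are possible by \eqref{psi}. By Sard's theorem we can choose
\[
b\in(-2,-1)^{k-1}\times(-\delta-2,-\delta-1)
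\]
to be a regular value of all the maps $g_S$.

\underline{Step 2}: Boundary inequalities. Select any $i_r\in I_r$ for each $r<k$, and put
\[
S=\{i_1,\dots,i_{k-1},n\},\qquad K=\Big(\prod_{r<k}[t_{i_r},1]\Big)\times[\alpha_-,\alpha_+].
\]
By the first inequality in \eqref{l} and the choice of $\alpha_+$, we have $K\subset\Lambda$ and $|x^S_j|\ge\delta$ on $K$ for all $j$. Write $g_S=(g_1,\dots,g_k)$. Fix $r<k$ and let $i=i_r$. Then
\[
g_r(\lambda)=\sum_{j\in I_r\setminus\{i\}}\chi_j(\beta_r+t_j\alpha)-\chi_i(\beta_r+t_i\alpha).
\]
On the face $\beta_r=1$ of $K$ we get $g_r\ge-\chi_i(t_{i-1})\ge-1>b_r$. On the face $\beta_r=t_i$ we use $t_i\ge t_{j-1}$ for $j>i$, together with \eqref{l} and \eqref{t}:
\[
g_r\le\sum_{j<i}\chi_j(t_j\alpha_-)-\chi_i\big(t_i(1+\alpha_+)\big)+\sum_{i<j<n}\chi_j(t_{j-1})\le-3+1<b_r .
\]
For the last coordinate, \eqref{t} gives $|g_k+\psi(\alpha/c_n)|\le\sum_{j<n}t_j\chi_j(t_j\alpha_-)\le1$ on $K$. Hence $g_k\le-\delta-2<b_k$ when $\alpha=\alpha_-$, and $g_k\ge-\delta-1>b_k$ when $\alpha=\alpha_+$.

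\underline{Step 3}: The maxima. The Jacobian $H$ of $g_S$ is symmetric and $\Lambda$ is convex, so $g_S-b=\nabla\Phi$ for a $C^2$ function $\Phi$ on $\Lambda$. By Step 2, each partial derivative of $\Phi$ is negative on the corresponding lower face of $K$ and positive on the upper face. The minimum of $\Phi$ over $K$ is therefore attained at an interior point $\lambda$. There $g_S(\lambda)=b$ and $H$ is positive semidefinite. Since $b$ is a regular value, $H$ is positive definite. The columns $a_{i_1},\dots,a_{i_{k-1}},a_n$ form a triangular matrix with positive diagonal. By Lemma \ref{hess}(iii), $x^S(\lambda)$ is a nondegenerate local maximum over $P_b$.

The plane does not depend on $(i_1,\dots,i_{k-1})$, and the $\prod_r|I_r|$ selections give different orthants.
\end{proof}

\begin{rem}
These maxima persist under small changes of $A$, $b$ and the weights, because they are nondegenerate. Their multipliers are positive, so they are also strict local maxima over $\{x:Ax\le b\}$. For example, $\sum_j\tanh x_j$ has at least $n-1$ strict local maxima over a suitable intersection of two half-spaces.
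\end{rem}

\subsection{Upper Bound}

Lemma \ref{hess}(i) confines the local maxima to $\sum_{s\le k}\binom ns$ orthants and their boundaries. Away from the coordinate hyperplanes we can save a factor of order $n$.

\begin{prop}\label{upper}
Let Assumption 2 hold and let $\delta>0$. For any plane of codimension $k$, the number of orthants containing a local maximum with $|x_j|\ge\delta$ for all $j$ is at most
\[
\sum_{s=0}^{k-1}\binom ns+\Big(1+\frac{k^{\gamma/2}}{\theta(\delta)}\Big)\binom n{k-1}.
\]
\end{prop}

\begin{proof}
The first sum counts all sets $S$ with $|S|<k$, so it remains to count those with $|S|=k$. For each set $R$ of $k-1$ indices fix a nonzero vector $\xi_R\in\R^k$ orthogonal to all $a_j$ with $j\in R$. Put
\[
w_j=c_j^{\gamma-1},\qquad \mu_j(R)=w_j|a_j^\top\xi_R|^{2-\gamma}.
\]
These numbers do not depend on any local maximum. Since $A$ has rank $k$, we have $\sum_j\mu_j(R)>0$.

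Let $x$ be a local maximum as in the statement, with $|S|=k$ and multiplier $\lambda$. Put $p_j=a_j^\top\lambda=c_j\phi'(x_j)>0$ and $\theta=\theta(\delta)$. Then $1/|d_j|=w_jp_j^{-\gamma}/\kappa(x_j)$. By Lemma \ref{hess}(i) and (iii), $H$ is positive semidefinite. Hence
\begin{equation}\label{dom}
\sum_{j\notin S}w_jp_j^{-\gamma}(a_j^\top\xi)^2\le\frac1\theta\sum_{j\in S}w_jp_j^{-\gamma}(a_j^\top\xi)^2\qquad\text{for all }\xi\in\R^k .
\end{equation}
Choose $i\in S$ for which $w_ip_i^{2-\gamma}$ is largest, and let $R=S\setminus\{i\}$. Taking $\xi=\lambda$ and $\xi=\xi_R$ in \eqref{dom}, we obtain
\[
\sum_{j\notin S}w_jp_j^{2-\gamma}\le\frac k\theta\, w_ip_i^{2-\gamma},\qquad
\sum_{j\notin S}w_jp_j^{-\gamma}(a_j^\top\xi_R)^2\le\frac1\theta\, w_ip_i^{-\gamma}(a_i^\top\xi_R)^2 .
\]
The multiplier can now be eliminated, because
\[
\mu_j(R)=\big(w_jp_j^{2-\gamma}\big)^{\gamma/2}\big(w_jp_j^{-\gamma}(a_j^\top\xi_R)^2\big)^{1-\gamma/2}.
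\]
H\"older's inequality gives $\sum_{j\notin S}\mu_j(R)\le k^{\gamma/2}\theta^{-1}\mu_i(R)$. Since $\mu_j(R)=0$ for $j\in R$, it follows that
\[
\sum_{j=1}^n\mu_j(R)\le\big(1+k^{\gamma/2}/\theta\big)\,\mu_i(R).
\]
For a given $R$, at most $1+k^{\gamma/2}/\theta$ indices $i$ satisfy this inequality. There are $\binom n{k-1}$ sets $R$, and $S=R\cup\{i\}$.
\end{proof}

\section{Points of Local Maxima in One Orthant}

The proof in \cite{BS} has two parts: each orthant contains at most one local maximum, and at most one orthant contains any. Proposition \ref{lower} shows that the second statement fails in codimension two. The first fails as well, even near the origin. In this section the weights may have either sign.

\begin{prop}\label{one}
Let Assumption 3 hold, and let $n\ge4$ and $\delta>0$. There are nonzero weights $c_j$ and a plane of codimension two over which $f$ has at least $n-3$ nondegenerate local maxima in the cube $(0,\delta)^n$.
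\end{prop}

\begin{proof}
Assumptions 1 and 3 give $\phi'''(0)<0$. Since $\delta$ is arbitrary, we may rescale the argument and the value of $\phi$ so that $\phi(z)=z-z^3/3+O(z^5)$. Put $m=n-3$.

\underline{Step 1}: A degenerate maximum with three neurons. As $\phi$ is analytic and is not a polynomial, there is $p\in(0,\delta)$ such that $\phi_r=\phi^{(r)}(p)\ne0$ for $r=1,2,3,4$. Choose real $v_1,v_2$ with $v_1v_2=2\phi_1/\phi_3$ and $|v_1|\ne|v_2|$. Put
\[
C_1=\frac{2}{\phi_3(v_1-v_2)v_1^2},\qquad C_2=-\frac{2}{\phi_3(v_1-v_2)v_2^2},
\]
\[
G(z)=\phi(z)+C_1\phi(p+v_1z)+C_2\phi(p+v_2z).
\]
Differentiation gives $G'(0)=G''(0)=G'''(0)=0$ and $G^{(4)}(0)=2\phi_4(v_1+v_2)/\phi_3\neq0$. Changing the signs of both $v_1$ and $v_2$ if necessary, we get
\begin{equation}\label{G}
G(z)=G(0)-\tau z^4+O(z^5),\qquad\tau>0 .
\end{equation}

\underline{Step 2}: A polynomial with $m$ maxima. Let $\Gamma$ be the function of period one that equals $-\tau s^2(1-s)^2$ on $[0,1]$. Up to normalization this is the classical Bernoulli monospline of degree four. For an integer $j$ and $|t|\le1$,
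\[
\Gamma(j+t)=-\tau(t^2-2|t|^3+t^4).
\]
Thus $\Gamma\in C^2$, $\Gamma'(j)=0$ and $\Gamma''(j)=-2\tau$. The same formula shows that
\[
q(s)=\Gamma(s)+\tau s^4-2\tau\sum_{j=1}^m|s-j|^3
\]
is a polynomial of degree at most three on each interval $(j-1,j+1)$, $1\le j\le m$. These intervals overlap, so on $(0,m+1)$ it is a single polynomial. From now on $q(s)=q_0+q_1s+q_2s^2+q_3s^3$ denotes this polynomial. For $\varepsilon>0$ and $\eta\in\R^m$ put
\[
\Pi(s,\eta)=q(s)-\tau s^4+3\tau\sum_{j=1}^m\Big[\big((s-j)^2+\varepsilon\big)\eta_j-\frac{\eta_j^3}3\Big].
\]
For fixed $s$ this has a nondegenerate local maximum at $\eta_j=((s-j)^2+\varepsilon)^{1/2}$, with value
\[
\Gamma_\varepsilon(s)=q(s)-\tau s^4+2\tau\sum_{j=1}^m\big((s-j)^2+\varepsilon\big)^{3/2}.
\]
As $\varepsilon\to0$, the function $(t^2+\varepsilon)^{3/2}$ tends to $|t|^3$ in $C^2$ on bounded intervals. So $\Gamma_\varepsilon\to\Gamma$ in $C^2$ on $(0,m+1)$. Fix $\varepsilon$ so small that $\Gamma_\varepsilon$ has a nondegenerate local maximum within $1/3$ of each of $1,\dots,m$. The number $\Gamma_\varepsilon''$ is the Schur complement of the $\eta$-block in the Hessian of $\Pi$. Hence $\Pi$ has $m$ nondegenerate local maxima with $s>0$ and all $\eta_j>0$.

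\underline{Step 3}: Realization of $\Pi$ over a plane. Put
\[
X=\sum_{j=1}^m\eta_j,\qquad Y=\sum_{j=1}^m j\eta_j,\qquad \nu=-\frac{3q_3}2,\qquad\omega=-\frac{6\tau}{C_1\phi_2v_1}.
\]
For small $h>0$ and $1\le j\le m$ define coordinates and weights by
\begin{align*}
x_j&=h\eta_j,& c_j&=3\tau h-C_1\omega\phi_1jh^2+3\tau(j^2+\varepsilon)h^3,\\
x_{m+1}&=(1+\nu h)\big(hs-h^2(3\tau X+q_2)+h^4q_1s\big),& c_{m+1}&=(1+\nu h)^{-1},\\
x_{m+2}&=p+v_1hs+\omega h^3Y,& c_{m+2}&=C_1,\\
x_{m+3}&=p+v_2hs,& c_{m+3}&=C_2 .
\end{align*}
The weights are nonzero. The map $(s,\eta)\mapsto x$ is affine and injective, so its image is a plane of dimension $m+1=n-2$. Taylor expansion in $h$ gives
\begin{align*}
\sum_{j=1}^mc_j\phi(x_j)&=3\tau h^2X-C_1\omega\phi_1h^3Y+3\tau h^4\sum_{j=1}^m\Big[(j^2+\varepsilon)\eta_j-\frac{\eta_j^3}3\Big]+O(h^5),\\
c_{m+1}\phi(x_{m+1})&=\phi(hs)-h^2(3\tau X+q_2)+h^4\big(3\tau s^2X+q(s)-q_0\big)+O(h^5),\\
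c_{m+2}\phi(x_{m+2})&=C_1\phi(p+v_1hs)+C_1\omega\phi_1h^3Y-6\tau h^4sY+O(h^5).
\end{align*}
Adding these to $C_2\phi(p+v_2hs)$ and using \eqref{G}, we obtain
\[
f(x)=G(0)-q_2h^2+h^4\big(\Pi(s,\eta)-q_0\big)+O(h^5).
\]
The left side is jointly analytic in $(h,s,\eta)$ for $h$ near $0$. Therefore $h^{-4}(f-G(0)+q_2h^2)$ extends analytically to $h=0$, where it equals $\Pi-q_0$. By the implicit function theorem, the $m$ nondegenerate maxima of $\Pi$ persist for small $h>0$. At these points $x_j=h\eta_j$ for $j\le m$, $x_{m+1}=hs+O(h^2)$, and the last two coordinates are $p+O(h)$. For small $h$ they all lie in $(0,\delta)$.
\end{proof}

\section{Main Result}

\begin{theorem}\label{main}
Let $\phi$ satisfy Assumption 1, and let $f(x)=\sum_{j=1}^nc_j\phi(x_j)$ with all $c_j\ne0$.
\begin{enumerate}[\rm(i)]
\item Fix a box $B$ and a family of parallel planes of any codimension $k\ge1$. The number of local maxima of $f$ over a plane that lie in $B$, averaged uniformly over the planes of the family that meet $B$, is at most one. The constant one cannot be lowered. The same bound holds for the polyhedra $\Omega_b$ of Section 5.2, with $b$ uniform on $LB+Q$.
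\item For $2\le k\le n$ and $\delta>0$, there is a plane of codimension $k$ over which at least $\lfloor(n-1)/(k-1)\rfloor^{k-1}$ orthants contain a nondegenerate local maximum of $f$ with all $|x_j|\ge\delta$.
\item Suppose also that Assumption 2 holds. Fix $k\ge2$ and $\delta>0$. The largest number of orthants containing a local maximum with all $|x_j|\ge\delta$, over a plane of codimension $k$, is $\Theta(n^{k-1})$ as $n\to\infty$, uniformly in the weights.
\item Suppose that Assumption 3 holds and $n\ge4$. For every $\delta>0$ there are weights and a plane of codimension two over which $f$ has at least $n-3$ nondegenerate local maxima in $(0,\delta)^n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) consists of Proposition \ref{avg}, Remark \ref{sharp} and Corollary \ref{poly}. Part (ii) is Proposition \ref{lower}, which gives (iii) together with Proposition \ref{upper}. Part (iv) is Proposition \ref{one}.
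\end{proof}

\section{Examples}

\begin{enumerate}
\item The function $\phi=\tanh$ satisfies Assumptions 1 and 3, with $\phi'''(0)=-2$. Since $|\phi''(x)|=2\phi'(x)|\tanh x|$, Assumption 2 holds with $\gamma=1$ and $\theta(\delta)=\tanh\delta$. For $k=2$ and $\delta=1$ we have $\sqrt2/\tanh1<2$, so the number in Theorem \ref{main}(iii) lies between $n-1$ and $4n+1$.

\item The function $\phi=\arctan$ also satisfies Assumptions 1 and 3, with $\phi'''(0)=-2$. Here $|\phi''(x)|=2\phi'(x)^{3/2}|x|/\sqrt{1+x^2}$. So Assumption 2 holds with $\gamma=3/2$ and $\theta(\delta)=\delta/\sqrt{1+\delta^2}$.

\item The error function satisfies Assumptions 1 and 3, so parts (i), (ii) and (iv) apply to it. Assumption 2 fails, since $\kappa(x)=2|x|\phi'(x)^{1-\gamma}$ tends to $0$ or to $\infty$ for every $\gamma$.
\end{enumerate}

\section{Conclusion}

For transfer functions satisfying Assumption 1, the number of local maxima over a plane is not bounded in terms of its codimension once the codimension is at least two. The bound of one local maximum nevertheless holds in every codimension on average, in the sense of Theorem \ref{main}(i). In particular, among the parallel planes meeting a box, the proportion having $m$ or more local maxima in the box is at most $1/m$.

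Our worst-case upper bound counts orthants and requires the coordinates to stay away from zero. We have not determined whether, for $\tanh$, the total number of isolated local maxima over a plane of codimension $k$ is also $O(n^{k-1})$.

\begin{thebibliography}{9}

\bibitem{AHW} P. Auer, M. Herbster and M. K. Warmuth, Exponentially many local minima for single neurons, \emph{Advances in Neural Information Processing Systems} 8 (1995), 316--322.

\bibitem{BP} N. E. Barabanov and D. V. Prokhorov, A new method for stability analysis of nonlinear discrete-time systems, \emph{IEEE Trans. Automat. Control} 48 (2003), 2250--2255.

\bibitem{BS} N. Barabanov and J. Singh, Stability of discrete time recurrent neural networks and nonlinear optimization problems, arXiv:1503.01818 (2015).

\bibitem{CDC} N. Barabanov and J. Singh, Optimization problems arising in stability analysis of discrete time nonlinear systems, \emph{Proc. 54th IEEE Conference on Decision and Control}, Osaka, 2015, doi:10.1109/CDC.2015.7403363.

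\bibitem{BET} P. B\"urgisser, A. A. Erg\"ur and J. Tonelli-Cueto, On the number of real zeros of random fewnomials, arXiv:1811.09425 (2018).

\bibitem{EG} L. C. Evans and R. F. Gariepy, \emph{Measure Theory and Fine Properties of Functions}, CRC Press, 1992.

\bibitem{LL} P. Lezeau and M. Lotz, Tubular neighbourhoods of Pfaffian sets and applications to neural networks, arXiv:2607.08370 (2026).

\bibitem{Sh} G. C. Shephard, Combinatorial properties of associated zonotopes, \emph{Canad. J. Math.} 26 (1974), 302--321.

\bibitem{UB} M. Udell and S. Boyd, Bounding duality gap for separable problems with linear constraints, \emph{Comput. Optim. Appl.} 64 (2016), 355--378.

\end{thebibliography}

\end{document}
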